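\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathbb E_n}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}

\title{Optimal E-Values for Logistic Regression:\\ When the Likelihood Ratio Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a simple-vs.-simple likelihood ratio is an exact, growth-optimal e-variable for testing coefficients in a logistic regression, conditionally on the design and for all values of the nuisance parameters. Such simple e-variables always exist in the Gaussian linear model. Their existence in generalized linear models was left open by Gr\"unwald, Lardy, Hao, Bar-Lev and de Jong. For Gaussian covariates with arbitrary unknown covariance we find a threshold. With $n$ observations, $d$ nuisance parameters and effect size $\theta$, a simple e-variable exists with high probability when $n\theta^2\ge Cd$, and fails to exist with high probability when $n\theta^2\le cd$. The dimension may be proportional to $n$. The key step is a covariance inequality, which we derive from a differential Harnack inequality for the heat flow of the logistic density. For general sub-Gaussian covariates, existence is governed by the sign of one population quantity. The analogous existence result for Poisson regression is false. We also give a tempered likelihood ratio that is valid for every design and equals the simple e-variable whenever the latter exists.
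\end{abstract}

\section{Introduction}

The reverse information projection, studied by \citet{LB} for density estimation, has become a central tool for constructing \emph{e-variables}: test statistics whose error guarantees survive a data-dependent decision to continue experimenting. \citet{GHK} showed that the optimal e-variable is the likelihood ratio between the alternative and its projection on the convex hull of the null; see also \citet{LRR}. This projection is rarely explicit. The main exception is the \emph{simple case}, in which it is a single member of the null. \citet{GLHBJ} gave a covariance condition under which this happens for exponential families, with Gaussian linear regression as their main application. They ended by asking what can be said about generalized linear models without a \emph{model-X} assumption, that is, without knowing the law of the tested covariates given the others.

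In this paper we answer that question for logistic regression. We first recall the relevant notions (Section~\ref{sec:evar}), then describe the result (Section~\ref{sec:overview}) and fix notation (Section~\ref{sec:setting}).

\subsection{E-variables}\label{sec:evar}

An e-variable for a null hypothesis $\cP$ is a statistic $S\ge0$ with $E_P[S]\le1$ for all $P\in\cP$. Its \emph{e-power} against an alternative $Q$ is $E_Q[\log S]$, and it is \emph{growth-rate optimal} (GRO) if no e-variable has larger e-power. By Jensen's inequality, every e-variable satisfies
\[
E_Q[\log S]\le D(Q\|P)\qquad\text{for all }P\in\cP,
\]
where $D$ is the Kullback--Leibler (KL) divergence. A \emph{simple e-variable} is an e-variable of the form $q/p$, with $q$ the density of $Q$ and $p$ the density of some $P\in\cP$. It attains this bound. So if it exists, it is GRO and $P$ is the member of $\cP$ closest to $Q$. When the experiment is replicated, the running product of such e-variables is optimal at every stopping time \citep{KG}.

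\subsection{Main Result and Overview}\label{sec:overview}

Consider a logistic regression with $n$ observations and $d$ unrestricted nuisance coefficients. Let $\theta$ be the standard deviation of that part of the true log-odds which is not linearly explained by the nuisance covariates. The divergence from the null is then of order $n\theta^2$. Theorem~\ref{thm:main} says that, for Gaussian covariates and up to constant factors,
\begin{quote}
a simple e-variable exists precisely when the divergence from the null exceeds the number of nuisance parameters.
\end{quote}
The statement holds with high probability over the design. For the designs to which it applies, the likelihood ratio is exactly valid and exactly optimal. Computing it takes one logistic fit, and no knowledge of the mean or covariance of the covariates.

There are two obstacles. First, logistic regression is not collapsible \citep{GWP}: averaging over an omitted covariate leads out of the model. The concavity argument that settles the Bernoulli $k$-sample problem \citep{TLG,HGLLA} therefore breaks down. Omitting a Gaussian covariate amounts to running the heat equation on the log-partition function, and we show that the covariance matrix at fixed mean decreases along this flow. The proof uses the maximum principle method of \citet{LY} and \citet{Ham}, applied to an expression involving four derivatives of the log-density. Second, an e-variable must satisfy its defining inequality for the realized design, at every parameter value and with no error term. We obtain this from a strict population inequality and an error bound that vanishes at the same rate as the slack in that inequality.

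To our knowledge, simple e-variables for logistic regression were previously known only in $k$-sample and stratified settings. \citet{HG} compare e-variables for exponential family nulls of fixed dimension under i.i.d.\ replication, with the ordering of the covariances as a hypothesis. The e-variables of \citet{GHL} are valid under the larger null of conditional independence, but require model-X. Universal inference \citep{WRB} applies to every design. It maximizes the null likelihood, which costs an amount of e-power of order $d$ \citep{HG}; see \citet{CPZ} for finite-sample results on maximized logistic likelihoods.

Section~\ref{sec:pop} proves the population inequality. Section~\ref{sec:main} states the finite-sample results, and Section~\ref{sec:examples} treats non-Gaussian covariates and Poisson responses. Section~\ref{sec:proofs} contains the remaining proofs, and Section~\ref{sec:conclusion} concludes.

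\subsection{Formal Setting}\label{sec:setting}

Observation $i$ consists of a response $Y_i\in\{0,1\}$, nuisance covariates $x_i\in\R^d$ with first coordinate $1$, and tested covariates $z_i\in\R^k$. The vectors $Z_i=(x_i,z_i)$ form the \emph{design}, and $\En$ denotes the average over $i=1,\dots,n$. Put $A(t)=\log(1+e^t)$ and $\sigma=A'$.

Given the design, the responses are independent. Under $P_\beta$ they have log-odds $\beta^Tx_i$, and the null is $\cP=\{P_\beta:\beta\in\R^d\}$. Under the alternative $Q$ they have log-odds
\[
\xi_i=\gamma^Tx_i+w_i,\qquad w_i=\vartheta^Tz_i .
\]
\emph{E-variables are always required to be valid conditionally on the design.} When the $x_i$ span $\R^d$, the null is a regular exponential family. Its closest member $P_{\beta_n}$ to $Q$ is determined by
\begin{equation}\label{eq:normal}
\En\big[x\{\sigma(\xi)-\sigma(\beta_n^Tx)\}\big]=0 .
\end{equation}
For $b\in\R^d$, direct calculation gives $E_{P_{\beta_n+b}}[q/p_{\beta_n}]=\exp\{nf_n(b)\}$, where
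\begin{equation}\label{eq:fn}
f_n(b)=\En\big[A(\xi+b^Tx)-A(\xi)-A((\beta_n+b)^Tx)+A(\beta_n^Tx)\big].
\end{equation}
Thus a simple e-variable exists if and only if $f_n\le0$ on all of $\R^d$.

To describe typical designs, let the $Z_i$ be i.i.d.\ with nonsingular second moment matrix, and write $\E$ for expectation over $Z$. Standardizing $x$, and replacing $z$ by its standardized linear residual, changes neither the null nor the family of alternatives. We therefore assume $\E[ZZ^T]=I$. The \emph{effect size} is $\theta=|\vartheta|$. Fix $B\ge3$. Throughout, we assume
\begin{equation}\label{eq:subg}
\E\exp\{(v^TZ)^2/B^2\}\le2\quad\text{for all unit vectors }v,
\end{equation}
and we consider alternatives with $\theta>0$ and $\E[\xi^2]=|\gamma|^2+\theta^2\le B^2$. The null parameter is never restricted. Constants $c,C>0$ depend only on $B$ and may change from line to line. We say that the covariates are \emph{Gaussian} if the nonconstant coordinates of $Z$ are jointly Gaussian, in which case \eqref{eq:subg} holds automatically.

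By \eqref{eq:subg} and Cauchy--Schwarz, for every $R$ there is a $c_R>0$, depending only on $R$ and $B$, with
\begin{equation}\label{eq:convex}
\E[\sigma'(a^TZ)ZZ^T]\succeq c_RI\qquad(|a|\le R).
\end{equation}
Let $L(\beta)=\E[D(Q\|P_\beta)]/n$, and let $\beta^*$ be its minimizer. The function $L$ is the Bregman divergence of $a\mapsto\E A(a^TZ)$ between $(\beta,0)$ and $(\gamma,\vartheta)$. Hence $L(\gamma)\le\theta^2/8$, while $L(\beta)\ge c\min\{\rho^2,\rho\}$ for $\rho^2=|\beta-\gamma|^2+\theta^2$. It follows that
\begin{equation}\label{eq:betastar}
|\beta^*-\gamma|\le C\theta,\qquad c\theta^2\le L(\beta^*)\le\theta^2/8 .
\end{equation}
Define $f$ as in \eqref{eq:fn}, with $\E$ and $\beta^*$ in place of $\En$ and $\beta_n$. Both $f_n$ and $f$ vanish at $0$ together with their gradients. The \emph{margin} of the alternative is
\[
\Delta=\inf_{b\ne0}\frac{-f(b)}{N(b)},\qquad\text{where }N(b)=\min\{|b|^2,1\}.
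\]
By \eqref{eq:betastar}, $f$ and its Hessian are uniformly $O(\theta)$. So $|\Delta|\le C\theta$.

\section{The Covariance Condition in the Population}\label{sec:pop}

In this section the covariates are Gaussian. Let $G$ be an independent standard normal variable and put
\[
\Psi(m,t)=\E A(m+\sqrt t\,G),\qquad h=\Psi'' .
\]
Primes denote derivatives in $m$. Both $\Psi$ and $h$ solve the heat equation $\partial_tU=U''/2$, and $h(\cdot,0)=\sigma'$ is the logistic density. Write $\beta=(m,\omega)$ with $m$ the intercept. For $s\ge0$ define
\[
\psi_s(\beta)=\E A(\beta^Tx+\sqrt s\,G)=\Psi(m,|\omega|^2+s).
\]
Then $\psi_0$ is the population log-partition function of the null. Likewise, $\psi_{\theta^2}$ is that of the auxiliary family which \citet{GLHBJ} generate from $Q$.

Each $\psi_s$ is finite and smooth with positive definite Hessian. So $\nabla\psi_s$ is a diffeomorphism onto the interior $\mathtt M$ of the domain of the convex conjugate $\psi_s^*$ \citep[Theorem~26.5]{Rock}. The convex set $\mathtt M$ does not depend on $s$, because $0\le\psi_s-\psi_0\le s/8$. For $\mu\in\mathtt M$, let $\beta_s(\mu)=\nabla\psi_s^*(\mu)=(m,\omega)$ and put
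\[
\Sigma_s(\mu)=\nabla^2\psi_s(\beta_s(\mu)),\qquad J_s(\mu)=h(m,|\omega|^2+s).
\]
These are the covariance matrix of the sufficient statistic and the variance of the response, both conditional on the covariates and averaged over them. Since $\partial_s\psi_s=h/2$, the envelope theorem gives
\begin{equation}\label{eq:flow}
\partial_s\psi_s^*=-\tfrac12J_s,\qquad
\partial_s\beta_s=-\tfrac12\nabla J_s,\qquad
\partial_s\Sigma_s^{-1}=-\tfrac12\nabla^2J_s .
\end{equation}
The covariance condition of \citet{GLHBJ} reads $\Sigma_{\theta^2}\preceq\Sigma_0$. It will therefore follow if every $J_s$ is concave. The next lemma is what makes this true.

\begin{lemma}[Harnack inequality]\label{lem:harnack}
Let $\ell=(\log h)'$ and $\kappa=-\ell'$. For all $m\in\R$ and $t\ge0$ we have $0<\kappa\le1/(t+2)$. Moreover, with $g=\kappa'/\kappa$,
\[
F:=g'+\ell g-\kappa\ \ge\ -\frac1{t+1}.
\]
\end{lemma}

\begin{proof}
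We work on $\R\times[0,T]$ for arbitrary $T$. We use the maximum principle for bounded solutions of parabolic inequalities with bounded coefficients \citep[Chapter~2]{Fried}. The heat equation gives
\begin{equation}\label{eq:burgers}
\partial_t\ell=\tfrac12\ell''+\ell\ell',\qquad
\partial_t\kappa=\tfrac12\kappa''+\ell\kappa'-\kappa^2 .
\end{equation}
Since $|\sigma''|\le\sigma'$ and $|\sigma'''|\le\sigma'$, both $\ell$ and $\kappa$ are bounded. Initially $\kappa=2\sigma'>0$, so $\kappa>0$ throughout by the strong maximum principle.

Next we check that $g$ and $g'$ are bounded. The function $\sigma'(m)-e^m+2e^{2m}$ and its first four derivatives are $O(e^{3m})$ on the whole line. Convolving with a Gaussian and taking logarithms gives, as $m\to-\infty$,
\[
\log h=m+t/2-2e^{m+3t/2}+O(e^{2m}).
\]
This holds uniformly in $t\le T$ and may be differentiated four times in $m$. Each of $\kappa,\kappa',\kappa''$ therefore equals $2e^{m+3t/2}+O(e^{2m})$. As $h$ is even in $m$ and $\kappa>0$, boundedness of $g$ and $g'$ follows.

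Let $\cL=\partial_t-\frac12\partial_m^2-(\ell+g)\partial_m$. From \eqref{eq:burgers} we obtain
\[
\cL\ell=\kappa g,\qquad \cL\kappa=-\kappa^2-\kappa g^2,\qquad \cL g=-2\kappa g,\qquad
\cL g'=(g')^2-3\kappa g'-2\kappa g^2 .
\]
The product rule gives $\cL(\ell g)=g\cL\ell+\ell\cL g-\ell'g'=\kappa g^2-2\kappa\ell g+\kappa g'$. On adding, the terms in $\kappa g^2$ cancel:
\begin{equation}\label{eq:LF}
\cL F=(g'-\kappa)^2-2\kappa\ell g .
\end{equation}

We apply the maximum principle three times. First, $U=\kappa-1/(t+2)$ is initially nonpositive and satisfies $\cL U\le-\{\kappa+1/(t+2)\}U$. Hence $\kappa\le1/(t+2)$.

Second, consider the half-line $m\ge0$. The odd function $g$ vanishes at $m=0$, starts from $1-2\sigma\le0$, and solves $\cL g=-2\kappa g$. So $g\le0$ there. Also $\ell\le0$ there, since $\ell$ is odd and decreasing. By symmetry, $\ell g\ge0$ everywhere.

Third, put $\alpha=1/(t+1)$ and $H=F+\alpha$. Initially $F=1-8\sigma'$, so $H\ge0$ at $t=0$. Substituting $g'-\kappa=H-\alpha-\ell g$ in \eqref{eq:LF} gives
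\[
\cL H=(H-2\alpha-2\ell g)H+(\ell g)^2+2\ell g(\alpha-\kappa)\ \ge\ (H-2\alpha-2\ell g)H .
\]
The coefficient of $H$ on the right is bounded. Hence $H\ge0$.
\end{proof}

\begin{proposition}\label{prop:pop}
Suppose the covariates are Gaussian. Then $\Sigma_0(\mu)-\Sigma_s(\mu)$ is positive definite for all $s>0$ and $\mu\in\mathtt M$. Furthermore, every alternative has margin $\Delta\ge c\theta^2$.
\end{proposition}

\begin{proof}
\emph{Concavity of $J_s$.} Fix $s$, let $\mu$ move along a straight line at constant nonzero speed, and denote derivatives along this line by dots. With $\beta_s(\mu)=(m,\omega)$ and $t=|\omega|^2+s$, we have $\mu=(\mu_0,\bar\mu)=(\Psi',h\omega)$ and $J=h$. Put $\lambda=\omega^T\dot\omega=\dot t/2$ and $a=\dot m+\ell\lambda$. The heat equation yields
\[
\dot\mu_0=ha,\qquad \dot J=h(\ell a-\kappa\lambda),\qquad \dot{\bar\mu}=h\dot\omega+\dot J\omega .
\]
Consequently $(1-|\omega|^2\kappa)\dot J=\ell\dot\mu_0-\kappa\,\omega^T\dot{\bar\mu}$. Differentiating this identity, with $\dot\mu$ constant, gives
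\[
(1-|\omega|^2\kappa)\ddot J=\kappa\lambda\dot J+ha\dot\ell-h\lambda\dot\kappa-h\kappa|\dot\omega|^2 .
\]
By \eqref{eq:burgers},
\[
\dot\ell=-\kappa\{a+(g+\ell)\lambda\},\qquad
\dot\kappa=\kappa\{ga+(g'+g^2+\ell g-2\kappa)\lambda\}.
\]
Substituting these expressions, we arrive at
\begin{equation}\label{eq:hessJ}
(1-|\omega|^2\kappa)\ddot J=-h\kappa\big\{(a+g\lambda)^2+F\lambda^2+|\dot\omega|^2\big\}.
\end{equation}
Lemma~\ref{lem:harnack} gives $1-|\omega|^2\kappa>0$. Since $\lambda^2\le t|\dot\omega|^2$, it also shows that the expression in braces is at least $(a+g\lambda)^2+|\dot\omega|^2/(t+1)$. This vanishes only if $\dot\omega=0$ and $\dot m=0$. So $\nabla^2J_s$ is negative definite on $\mathtt M$, and the first claim follows from \eqref{eq:flow}.

\emph{The margin.} Let $\mu=\nabla\psi_{\theta^2}(\gamma)$ and $\beta_s=\beta_s(\mu)$. This path runs from $\beta^*$ at $s=0$ to $\gamma$ at $s=\theta^2$. Write $\mu_s^b=\nabla\psi_s(\beta_s+b)$. Differentiating $\psi_s(\beta_s+b)-\psi_s(\beta_s)$ in $s$ and using \eqref{eq:flow}, we find
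\begin{equation}\label{eq:fint}
f(b)=\frac12\int_0^{\theta^2}\big\{J_s(\mu_s^b)-J_s(\mu)-\nabla J_s(\mu)^T(\mu_s^b-\mu)\big\}\,ds .
\end{equation}
By rotation invariance, only the span of $\gamma$, $b$ and the intercept direction $e_1$ matters, so we may assume $d\le3$. As the alternative varies, $\mu$ then stays in a compact subset of $\mathtt M$, and $s\le B^2$. On a ball of radius $c$ around $\mu$ we thus have $\nabla^2J_s\preceq-cI$, and $\beta_s(\cdot)$ is $C$-Lipschitz there. The second fact gives $|\mu_s^b-\mu|\ge c\min\{|b|,1\}$. The first, together with concavity outside the ball, then shows that the integrand in \eqref{eq:fint} is at most $-cN(b)$.
\end{proof}

\section{Existence of Simple E-Variables (Main Result)}\label{sec:main}

We now return to the realized design. All probabilities in this section refer to the draw of the design.

\begin{theorem}\label{thm:main}
Suppose the covariates are Gaussian, with arbitrary mean and nonsingular covariance. There are $c,C>0$, depending only on $B$, such that the following hold.
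\begin{enumerate}
\item Let $u\ge d+k$. With probability at least $1-Ce^{-u}$, simultaneously for all alternatives with $n\theta^2\ge Cu$,
\[
E_{P_\beta}\left[\frac{q(Y)}{p_{\beta_n}(Y)}\right]\le1\qquad\text{for all }\beta\in\R^d .
\]
For each of these alternatives, $q/p_{\beta_n}$ is therefore the GRO e-variable.
\item Let $d\le cn$, and fix an alternative with $n\theta^2\le cd$. With probability at least $1-Ce^{-cd}$, no simple e-variable exists for this alternative.
\end{enumerate}
\end{theorem}

A single alternative involves $z$ only through $w$, so for it we may take $k=1$. The two parts then match up to constants. Because Part~1 is uniform, it also applies to a composite alternative with a minimal effect size: any mixture of the corresponding likelihood ratios is an e-variable.

Part~1 combines Proposition~\ref{prop:pop} with the following criterion, which does not need Gaussian covariates.

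\begin{theorem}\label{thm:general}
Let the covariates have any law satisfying \eqref{eq:subg}, and let $\sqrt{(d+k)/n}\le\varepsilon\le c$. With probability at least $1-Ce^{-n\varepsilon^2}$, simultaneously for all alternatives,
\begin{equation}\label{eq:transfer}
|\beta_n-\beta^*|\le C\theta\varepsilon,\qquad
|f_n(b)-f(b)|\le C(\theta\varepsilon+\varepsilon^2)N(b)\quad\text{for all }b\in\R^d .
\end{equation}
On this event, a simple e-variable exists if $\Delta\ge C(\theta\varepsilon+\varepsilon^2)$, and none exists if $\Delta<-C(\theta\varepsilon+\varepsilon^2)$.
\end{theorem}

In particular, fix the covariate law and an alternative with $\Delta\neq0$. The probability that a simple e-variable exists then tends to one or to zero exponentially fast, according to the sign of $\Delta$.

\subsection{Arbitrary Designs}

Validity need not rest on any assumption about how the design arose. Let $\hat p(Y)=\sup_\beta p_\beta(Y)$ and $K_n(b)=D(P_{\beta_n+b}\|P_{\beta_n})/n$. Define
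\begin{equation}\label{eq:tempered}
\eta=\min\left\{1,\ \sup_{b\ne0}\frac{\max\{f_n(b),0\}}{K_n(b)}\right\},\qquad
S=\frac{q(Y)}{p_{\beta_n}(Y)^{1-\eta}\,\hat p(Y)^{\eta}} .
\end{equation}
The exponent $\eta$ depends only on the design and the alternative. It is zero exactly when a simple e-variable exists. The value $\eta=1$ gives the universal inference statistic $q/\hat p$, and $S\ge q/\hat p$ always.

\begin{proposition}\label{prop:tempered}
For every design in which the $x_i$ span $\R^d$, the statistic $S$ is an e-variable. In the setting of Theorem~\ref{thm:general}, with probability at least $1-Ce^{-n\varepsilon^2}$, all alternatives satisfy
\[
E_Q[\log S]\ge D(Q\|P_{\beta_n})-C\eta d,\qquad \eta\le C(\theta+\varepsilon^2).
\]
For Gaussian covariates, the last bound improves to $\eta\le C\varepsilon^2$.
\end{proposition}

So for Gaussian covariates below the threshold of Theorem~\ref{thm:main}, taking $k=1$ and $\varepsilon^2=(d+1)/n$, the statistic $S$ is within $O(d^2/n)$ of the optimal e-power.

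\section{Examples}\label{sec:examples}

The following examples show how far the conclusion of Theorem~\ref{thm:main} extends.

\subsection{Randomized Treatments}

Let $x$ be Gaussian, let $k=1$, and suppose that $\E[z\mid x]=0$ and $\E[z^2\mid x]=1$ after standardization. A binary treatment assigned independently of $x$ is an instance. Then $\Delta\ge c\theta^2$ whenever $\theta\le c$, so Part~1 of Theorem~\ref{thm:main} holds for these alternatives too.

To see this, compare with the alternative in which $w$ is replaced by $\theta G$. The first two conditional moments agree, so Taylor's theorem gives
\[
\sup_t\big|\E[A^{(j)}(t+w)-A^{(j)}(t+\theta G)\mid x]\big|\le C\,\E[|w|^3+\theta^3\mid x],\qquad j=0,1,2 .
\]
By the case $j=1$ and \eqref{eq:convex}, the two values of $\beta^*$ differ by $O(\theta^3)$. By the cases $j=0,2$, the two functions $f$ and their Hessians then differ by $O(\theta^3)$, uniformly in $b$. Proposition~\ref{prop:pop} now gives $\Delta\ge c\theta^2-C\theta^3$.

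\subsection{Nonlinear Confounding}

Linearity of the regression of $z$ on $x$ cannot be dropped from the previous example. Let $k=1$, let the covariate law be otherwise arbitrary, and suppose that $\E[z\mid x]$ is not affine. Then for every $\gamma$, the margin is negative for all sufficiently small $\vartheta$ of at least one sign.

Indeed, the implicit function theorem gives $\beta^*=\gamma+\vartheta a+O(\vartheta^2)$ for some vector $a$. With $r=\E[z\mid x]-a^Tx$,
\[
f(b)=\vartheta\,\E\big[r\{\sigma((\gamma+b)^Tx)-\sigma(\gamma^Tx)\}\big]+O(\vartheta^2).
\]
Suppose the expectation vanished for all $b$. Then $\E[r\sigma(\beta^Tx)]$ would be constant in $\beta$, and sending the intercept to $-\infty$ shows that the constant is zero. Scaling $\beta$ to infinity, we find that $r$ integrates to zero over every half-space. The Cram\'er--Wold theorem gives $r=0$, a contradiction.

\subsection{Marginally Logistic Alternatives}

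Suppose that $\E[\sigma(\xi)\mid x]=\sigma(\beta^{*T}x)$, so that the null model correctly describes $Y$ given $x$ alone. Suppose also that $\xi$ is almost surely nondegenerate given $x$. Then $\Delta>0$, whatever the covariate law. In this case $-f(b)=\E[j(b^Tx,x)]$, where $j(t,x)$ is the gap in the conditional Jensen inequality for the concave function $y\mapsto\log\{1+y(e^t-1)\}$ at $y=\sigma(\xi)$. The gap is positive for $t\neq0$, has positive limits as $t\to\pm\infty$, and is asymptotic to $t^2\operatorname{var}(\sigma(\xi)\mid x)/2$ at zero. So $j(t,x)\ge j_0(x)\min\{t^2,1\}$ for some $0<j_0\le1$. Compactness of the sphere gives
\[
\Delta\ge\min_{|v|=1}\E\big[j_0(x)\min\{(v^Tx)^2,1\}\big]>0 .
\]

\subsection{Poisson Regression}

Simple e-variables exist in the Poisson $k$-sample problem \citep{HGLLA}, but Theorem~\ref{thm:main} has no Poisson analogue. Take Gaussian covariates, fix $d\ge3$ and $\theta>0$, and let the responses be Poisson with log link. Then the probability that a simple e-variable exists tends to zero as $n\to\infty$.

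Here $A(t)=e^t$, and \eqref{eq:normal} and \eqref{eq:fn} give
\[
nf_n(b)=\sum_i(e^{\xi_i}-e^{\beta_n^Tx_i})\,e^{b^Tx_i}.
\]
If $x_i$ is a vertex of the convex hull of $x_1,\dots,x_n$, a suitable $b$ makes $e^{b^Tx_i}$ dominate the other exponentials. So $f_n\le0$ forces $\xi_i\le\beta_n^Tx_i$ at every vertex. Now $\beta_n=\gamma+\theta^2e_1/2+O_P(n^{-1/2})$ and $\max_i|x_i|=O_P(\sqrt{\log n})$. Outside an event of vanishing probability, existence therefore requires $w_i\le\theta^2$ at every vertex. The $w_i$ are i.i.d.\ normal and independent of the $x_i$, and the number of vertices tends to infinity in probability \citep{BV}. This proves the claim.

\section{Proofs for Section~\ref{sec:main}}\label{sec:proofs}

We need uniform deviation bounds without logarithmic factors. They are proved by standard methods in Appendix~\ref{app:dev}.

\begin{lemma}\label{lem:dev}
Let $R\ge1$ depend only on $B$, and let $\sqrt{(d+k)/n}\le\varepsilon\le c$. With probability at least $1-Ce^{-n\varepsilon^2}$, for all $|a|,|a'|\le R$, all unit vectors $v$ and all affine half-spaces $H$,
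\begin{align}
\big|(\En-\E)(v^TZ)^2\big|&\le C\varepsilon,\label{eq:d0}\\
\big|(\En-\E)\,v^TZ\,\mathbf 1_H(Z)\big|&\le C\varepsilon,\label{eq:dH}\\
\big|(\En-\E)\{\sigma(a^TZ)-\sigma(a'^TZ)\}v^TZ\big|&\le C\varepsilon|a-a'|,\label{eq:d1}\\
\big|(\En-\E)\{\sigma'(a^TZ)-\sigma'(a'^TZ)\}(v^TZ)^2\big|&\le C\varepsilon|a-a'|+C\varepsilon^2.\label{eq:d2}
\end{align}
\end{lemma}

Below we work on this event, with $R$ sufficiently large.

\paragraph{Proof of Theorem~\ref{thm:general}.}
Let $L_n(\beta)=D(Q\|P_\beta)/n$. By \eqref{eq:betastar} and \eqref{eq:d1}, we have $|\nabla L_n-\nabla L|\le C\theta\varepsilon$ on the ball $|\beta-\beta^*|\le\theta$. By \eqref{eq:convex}, $\nabla L_n$ thus points outwards on the sphere of radius $C'\theta\varepsilon$ around $\beta^*$, for $C'$ large and $\varepsilon$ small. Since $L_n$ is convex, its minimizer $\beta_n$ lies inside this sphere.

Let $|b|\le1$. We have
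\[
\nabla^2f_n(b)=\En\big[\{\sigma'(\xi+b^Tx)-\sigma'((\beta_n+b)^Tx)\}xx^T\big].
\]
By \eqref{eq:d2}, replacing $\En$ by $\E$ changes this matrix by at most $C(\theta\varepsilon+\varepsilon^2)$ in operator norm. Replacing $\beta_n$ by $\beta^*$ afterwards changes it by at most $C\theta\varepsilon$, and gives $\nabla^2f(b)$. As $f_n-f$ and its gradient vanish at zero, \eqref{eq:transfer} follows for these $b$.

Let $|b|>1$. Replacing $\beta_n$ by $\beta^*$ in \eqref{eq:fn} changes $f_n(b)$ by at most $\En|(\beta_n-\beta^*)^Tx|\le C\theta\varepsilon$, by \eqref{eq:d0}. With $r=\xi-\beta^{*T}x$, the integrand then becomes
\[
r\int_0^1\big\{\sigma((\beta^*+b)^Tx+\tau r)-\sigma(\beta^{*T}x+\tau r)\big\}\,d\tau .
\]
Here $r$ is a linear form in $Z$ of norm at most $C\theta$. Since $\sigma(t)=\int\mathbf 1\{t>y\}\sigma'(y)\,dy$, each term in braces is an average of indicators of half-spaces. So \eqref{eq:dH} bounds the effect of replacing $\En$ by $\E$ by $C\theta\varepsilon$, however large $b$ is. This proves \eqref{eq:transfer}. The last assertion follows from the definition of $\Delta$. \qed

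\paragraph{Proof of Theorem~\ref{thm:main}, Part 1.}
Take $\varepsilon^2=u/n$. Since $\theta\le B$, the statement is vacuous unless $\varepsilon$ is small, provided its constant $C$ is large. Proposition~\ref{prop:pop} and Theorem~\ref{thm:general} give
\begin{equation}\label{eq:final}
f_n(b)\le(-c\theta^2+C\theta\varepsilon+C\varepsilon^2)N(b)\qquad\text{for all }b .
\end{equation}
The right side is nonpositive once $\theta/\varepsilon$ exceeds a constant. \qed

\paragraph{Proof of Theorem~\ref{thm:main}, Part 2.}
The idea is that among exponentially many null distributions, some correlate with $w$ by chance. Take $k=1$ and $\varepsilon^2=(d+1)/n$. By assumption, $\varepsilon$ and $\theta/\varepsilon$ are as small as we wish. We may assume that $d$ is large, since the probability bound is trivial otherwise. Each exceptional event below has probability at most $Ce^{-cd}$.

As $w$ is centered and independent of $x$, we have $|\nabla L(\gamma)|\le C\theta^2$, and so $|\beta^*-\gamma|\le C\theta^2$. By \eqref{eq:transfer}, the vector $a=\beta_n-\gamma$ therefore satisfies $|a|\le C\theta\varepsilon$.

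Choose a set $\mathcal V$ of $\lceil e^{cd}\rceil$ unit vectors in $\R^d$, orthogonal to $e_1$ and $\gamma$, with pairwise inner products at most $1/2$ in absolute value. For $v\in\mathcal V$ put
\[
b_\pm=e_1\pm v-\gamma,\qquad
\chi_v(x)=\tfrac12\{\sigma(1+v^Tx)+\sigma(1-v^Tx)\}-\sigma(\gamma^Tx).
\]
Expand \eqref{eq:fn} to first order in $w$ and $a^Tx$. Since $0\le A''\le1/4$, \eqref{eq:d0} gives
\begin{equation}\label{eq:lower}
\tfrac12\{f_n(b_+)+f_n(b_-)\}\ge\En[w\chi_v]-a^T\En[x\chi_v]-C\theta^2 .
\end{equation}

Consider the first term. The function $t\mapsto\sigma(1+t)+\sigma(1-t)$ is not constant, so its Hermite expansion shows that $\E(\chi_v-\chi_{v'})^2\ge c$ for $v\ne v'$. By Hoeffding's inequality and a union bound, also $\En(\chi_v-\chi_{v'})^2\ge c$ for all such pairs. Given the $x_i$, the variables $\En[w\chi_v]$ form a centered Gaussian process. Their variances are at most $\theta^2/n$, and their differences have variance at least $c\theta^2/n$. Sudakov's minoration and Gaussian concentration \citep{Ver} give
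\[
\max_{v\in\mathcal V}\En[w\chi_v]\ge c_1\theta\varepsilon
\]
for a constant $c_1>0$.

Now consider the second term. By symmetry, $\nu=\E[x\chi_v]$ does not depend on $v$, and $|\nu|\le1$. A union bound over $\mathcal V$ and a net of the sphere gives $\max_v|\En[x\chi_v]-\nu|\le C\varepsilon$. Hence $a^T\En[x\chi_v]=a^T\nu+O(\theta\varepsilon^2)$. Let $M=\E[\sigma'(\gamma^Tx)xx^T]$. By \eqref{eq:normal} and \eqref{eq:d1},
\[
\En\big[x\{\sigma(\xi)-\sigma(\gamma^Tx)\}\big]
=\En\big[x\{\sigma(\beta_n^Tx)-\sigma(\gamma^Tx)\}\big]=Ma+O(\theta\varepsilon^2).
\]
Up to $O(\theta\varepsilon^2)$, the number $a^T\nu$ is thus the average of the i.i.d.\ variables $\nu^TM^{-1}x_i\{\sigma(\xi_i)-\sigma(\gamma^Tx_i)\}$. These have mean $O(\theta^2)$ and sub-exponential norm $O(\theta)$. By Bernstein's inequality, their average is at most $c_1\theta\varepsilon/2+C\theta^2$.

Inserting both estimates in \eqref{eq:lower} gives
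\[
\sup_bf_n(b)\ge\theta\varepsilon\,(c_1/2-C\theta/\varepsilon-C\varepsilon)>0 .
\]
So no simple e-variable exists. \qed

\paragraph{Proof of Proposition~\ref{prop:tempered}.}
Put $\Lambda(b)=\En[A((\beta_n+b)^Tx)-A(\beta_n^Tx)]$, so that $K_n(b)=b^T\nabla\Lambda(b)-\Lambda(b)$. Fix $b$ and let $b'=(1-\eta)b$. Since $\hat p\ge p_{\beta_n+b}$,
\[
E_{P_{\beta_n+b}}[S]\le E_Q\big[(p_{\beta_n+b}/p_{\beta_n})^{1-\eta}\big]
=\exp\big(n\{f_n(b')+\Lambda(b')-(1-\eta)\Lambda(b)\}\big).
\]
Convexity of $\Lambda$ gives $(1-\eta)\Lambda(b)\ge\Lambda(b')+\eta K_n(b')$. The expression in braces is therefore at most $f_n(b')-\eta K_n(b')$. If $\eta<1$, this is nonpositive by \eqref{eq:tempered}. If $\eta=1$, it is zero because $b'=0$. So $S$ is an e-variable.

On the event of Lemma~\ref{lem:dev}, combine \eqref{eq:convex}, \eqref{eq:d0} and \eqref{eq:d2} with $a'=0$. This shows that $\nabla^2\Lambda\succeq cI$ on the unit ball. Hence
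\[
K_n(b)=\int_0^1\tau\,b^T\nabla^2\Lambda(\tau b)\,b\,d\tau\ge cN(b).
\]
The general bound on $\eta$ now follows from \eqref{eq:transfer} and $|\Delta|\le C\theta$. The Gaussian bound follows by maximizing the right side of \eqref{eq:final} over $\theta$.

Finally, $E_Q[\log S]=D(Q\|P_{\beta_n})-\eta E_Q[\log(\hat p/p_{\beta_n})]$. With $U=\En[x\{Y-\sigma(\xi)\}]$, equation \eqref{eq:normal} gives
\[
\log(\hat p/p_{\beta_n})=n\sup_b\{b^TU+b^T\nabla\Lambda(0)-\Lambda(b)\}.
\]
If $|U|\le c$, this is at most $Cn|U|^2$ by strong convexity. Otherwise the same bound follows from $-\log p_{\beta_n}(Y)\le n(\log2+\En|\beta_n^Tx|)\le Cn$. It remains to note that $nE_Q|U|^2\le\En|x|^2/4\le Cd$. \qed

\section{Conclusion and Future Work}\label{sec:conclusion}

The three classical regression models behave differently under Gaussian covariates. Simple e-variables always exist in the linear model \citep{GLHBJ}. In the logistic model they typically exist once $n\theta^2$ exceeds a multiple of $d$, and typically do not when it is a small fraction of $d$. In the Poisson model they typically do not exist even for large $n$.

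Several questions remain. We have located the logistic threshold only up to constants, and we do not know whether it is sharp. For binary treatments, our result covers only effects below a constant, because the heat flow argument needs a Gaussian omitted term. Evaluating $\eta$ in \eqref{eq:tempered}, and so certifying a given design, is a nonconvex problem in $d$ variables; an efficient certificate would be useful when $d$ is large. Finally, an extension to multinomial regression would seem to call for a matrix version of Lemma~\ref{lem:harnack}.

\begin{thebibliography}{99}

\bibitem[B\'ar\'any and Vu(2007)]{BV}
I.~B\'ar\'any and V.~Vu. Central limit theorems for Gaussian polytopes. \emph{Annals of Probability}, 35, 2007.

\bibitem[Chardon et~al.(2026)]{CPZ}
H.~Chardon, R.~Pathak, and N.~Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

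\bibitem[Friedman(1964)]{Fried}
A.~Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

\bibitem[Gail et~al.(1984)]{GWP}
M.~H. Gail, S.~Wieand, and S.~Piantadosi. Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. \emph{Biometrika}, 71, 1984.

\bibitem[Gr\"unwald et~al.(2024a)]{GHK}
P.~Gr\"unwald, R.~de~Heide, and W.~Koolen. Safe testing. \emph{Journal of the Royal Statistical Society, Series B}, 86, 2024a.

\bibitem[Gr\"unwald et~al.(2024b)]{GHL}
P.~Gr\"unwald, A.~Henzi, and T.~Lardy. Anytime-valid tests of conditional independence under model-X. \emph{Journal of the American Statistical Association}, 119, 2024b.

\bibitem[Gr\"unwald et~al.(2024c)]{GLHBJ}
P.~Gr\"unwald, T.~Lardy, Y.~Hao, S.~K. Bar-Lev, and M.~de~Jong. Optimal e-values for exponential families: the simple case. arXiv:2404.19465, 2024c.

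\bibitem[Hamilton(1995)]{Ham}
R.~S. Hamilton. Harnack estimate for the mean curvature flow. \emph{Journal of Differential Geometry}, 41, 1995.

\bibitem[Hao and Gr\"unwald(2024)]{HG}
Y.~Hao and P.~Gr\"unwald. E-values for exponential families: the general case. arXiv:2409.11134, 2024.

\bibitem[Hao et~al.(2024)]{HGLLA}
Y.~Hao, P.~Gr\"unwald, T.~Lardy, L.~Long, and R.~Adams. E-values for $k$-sample tests with exponential families. \emph{Sankhya A}, 86, 2024.

\bibitem[Koolen and Gr\"unwald(2022)]{KG}
W.~Koolen and P.~Gr\"unwald. Log-optimal anytime-valid e-values. \emph{International Journal of Approximate Reasoning}, 141, 2022.

\bibitem[Larsson et~al.(2025)]{LRR}
M.~Larsson, A.~Ramdas, and J.~Ruf. The numeraire e-variable and reverse information projection. \emph{Annals of Statistics}, 53, 2025.

\bibitem[Li and Barron(2000)]{LB}
J.~Q. Li and A.~R. Barron. Mixture density estimation. \emph{Advances in Neural Information Processing Systems}, 12, 2000.

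\bibitem[Li and Yau(1986)]{LY}
P.~Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Mathematica}, 156, 1986.

\bibitem[Rockafellar(1970)]{Rock}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Turner et~al.(2024)]{TLG}
R.~Turner, A.~Ly, and P.~Gr\"unwald. Generic e-variables for exact sequential $k$-sample tests that allow for optional stopping. \emph{Journal of Statistical Planning and Inference}, 230, 2024.

\bibitem[van~der Vaart and Wellner(1996)]{VW}
A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Vershynin(2018)]{Ver}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wasserman et~al.(2020)]{WRB}
L.~Wasserman, A.~Ramdas, and S.~Balakrishnan. Universal inference. \emph{Proceedings of the National Academy of Sciences}, 117, 2020.

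\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:dev}}\label{app:dev}

Inequality \eqref{eq:d0} is the usual bound for sub-Gaussian sample covariance matrices \citep[Section~4.7]{Ver}.

For \eqref{eq:dH}, first fix $v$. The functions $v^TZ\,\mathbf 1_H(Z)$ have envelope $|v^TZ|$, and half-spaces have VC dimension $O(d+k)$. The expected supremum over $H$ is therefore at most $C\sqrt{(d+k)/n}$ \citep[Theorems~2.6.4 and~2.14.1]{VW}. The Doob martingale differences of this supremum are bounded by $(|v^TZ_i|+1)/n$, so it is sub-Gaussian around its mean with variance proxy $C/n$. The expression inside the absolute value in \eqref{eq:dH} is linear in $v$. A union bound over a $1/2$-net of the sphere thus proves \eqref{eq:dH}.

For \eqref{eq:d1} and \eqref{eq:d2}, put
\[
V=(v_1,v_2,v_3,v_4)=\Big(\frac aR,\ \frac{a'}R,\ \frac{a-a'}{|a-a'|},\ v\Big),\qquad
\zeta=(v_1^TZ,\dots,v_4^TZ).
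\]
The two integrands equal $|a-a'|\varphi_j(\zeta)$ for $j=1,2$, where
\[
\varphi_j(\zeta)=\zeta_3\zeta_4^j\int_0^1\sigma^{(j)}\big(R\tau\zeta_1+R(1-\tau)\zeta_2\big)\,d\tau .
\]
Note that $|\varphi_j|+|\nabla\varphi_j|\le C(1+|\zeta|)^3$. We let $V$ range over all quadruples of vectors in the unit ball. Put $K=\varepsilon^{-1/3}$, and let $\chi:\R^4\to[0,1]$ be $1$-Lipschitz, equal to one for $|\zeta|\le K$ and to zero for $|\zeta|\ge K+1$.

\paragraph{The truncated part.}
The function $\varphi_j\chi$ vanishes at $V=0$. Its increment $W$ between two quadruples at distance $\delta$, with corresponding values $\zeta$ and $\tilde\zeta$, satisfies
\[
|W|\le C|\zeta-\tilde\zeta|\min\{1+|\zeta|+|\tilde\zeta|,K\}^3 .
\]
By \eqref{eq:subg}, $\E|W|^l\le l!\,(C\delta)^2(CK^3\delta)^{l-2}$ for all $l\ge2$. Bernstein's inequality gives
\[
|(\En-\E)W|\le C\delta\big(\sqrt{y/n}+K^3y/n\big)
\]
with probability at least $1-2e^{-y}$. Chain along $2^{-i}$-nets of cardinality at most $e^{C(i+1)(d+k)}$, taking $y=C(i+1)n\varepsilon^2$ at level $i$. With probability at least $1-Ce^{-n\varepsilon^2}$, this gives
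\[
\sup_V|(\En-\E)\varphi_j\chi|\le C(\varepsilon+K^3\varepsilon^2)\le C\varepsilon .
\]

\paragraph{The remainder.}
The integrand of \eqref{eq:d1} is bounded by $|a-a'||\zeta|^2$, and that of \eqref{eq:d2} by $|\zeta|^2$. It thus suffices to show that
\[
\sup_V\,(\En+\E)\big[|\zeta|^2\mathbf 1\{|\zeta|>K\}\big]\le C\varepsilon^2 .
\]
For $\E$ this follows from \eqref{eq:subg}. For $\En$, write $\zeta^{(i)}$ for the value of $\zeta$ at $Z_i$. Apply Markov's inequality to \eqref{eq:subg}, with a union bound over a net of the sphere and over all index sets $\mathcal I$. With probability at least $1-e^{-n\varepsilon^2}$, for all $V$ and $\mathcal I$,
\[
\sum_{i\in\mathcal I}|\zeta^{(i)}|^2\le Cn\varepsilon^2+C|\mathcal I|\log(en/|\mathcal I|).
\]
Take $\mathcal I=\{i:|\zeta^{(i)}|>K\}$. If $|\mathcal I|\le n\varepsilon^4$, the right side is $O(n\varepsilon^2)$. Otherwise, for small $\varepsilon$, its last term is at most $C|\mathcal I|\log(e/\varepsilon^4)\le|\mathcal I|K^2/2$, which is at most half of the left side. In both cases the left side is $O(n\varepsilon^2)$, as required. \qed

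\end{document}
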